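# Quantitative Information Flow with a Known Input Distribution – When Self Composition Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Yasuoka and Terauchi proved that comparing the information flow of two deterministic programs over all input distributions is a 2-safety problem, and that the Shannon entropy, the min entropy and the guessing entropy give the same answer. We ask what remains when only the distribution of the secret is quantified, and the low security input is drawn independently from a fixed distribution $\nu$ on $m$ values. We settle the $k$-safety question for every such $\nu$, for terminating deterministic programs with finitely many secrets.

Say that $\nu$ has a *polygon* if some three or more of its probabilities are the side lengths of a possibly degenerate polygon. In that case the Shannon-entropy comparison is not $k$-safety for any $k$, and a refutation can require a number of traces exponential in the bit length of the secret. The min-entropy comparison is not $k$-safety for any $k$ as soon as $m\ge2$.

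On the positive side, if $\nu$ has no polygon, then the Shannon-entropy comparison coincides with the guessing-entropy comparison, which is determined by pairs of secrets. It is then $2m$-safety, it is coNP-complete for loop-free boolean programs, and one self-composition check establishes it for any number of runs.

## I. Introduction

Quantitative information flow measures how much the low security output of a program reveals about its high security input. The amount depends on the distribution of the inputs, which the analyst may not know. One remedy is to compare the program with a specification and require it to leak no more under any distribution.

Yasuoka and Terauchi [15] showed that this requirement is easy to verify. For the Shannon entropy, the min entropy and the guessing entropy alike, it is equivalent to a relation $R(M_1,M_2)$: on each low input, $M_2$ distinguishes every two secrets that $M_1$ distinguishes. The relation is 2-safety, so it can be checked by self composition [2], [14].

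Their theorem quantifies over the distribution of the low input as well as that of the secret. But the former is often known, for instance when the low input is a public coin or a randomly chosen challenge. Consider the following programs, where $H=(H_1,H_2)$ is the secret and $L$ is uniform on $\{1,2\}$.

$$
\begin{array}{l}
M_1\equiv \texttt{if } L=1 \texttt{ then } O:=0 \texttt{ else } O:=H\\
M_2\equiv O:=H_L
\end{array}
$$

The relation $R(M_1,M_2)$ fails. Yet, by subadditivity, $M_1$ leaks no more Shannon information than $M_2$, whatever the distribution of $H$.

This paper therefore fixes a distribution $\nu$ on $m$ low inputs, independent of the secret, and quantifies over the secret's distribution alone. We write $R_{SE}$, $R_{ME}$ and $R_{GE}$ for the three resulting comparison problems, and ask for which $\nu$ they can still be verified by self composition.

For the Shannon entropy, the answer depends on the arithmetic of $\nu$. A *polygon* is a set of at least three low inputs, none of which is more likely than the rest of the set together. The distributions $(\frac12,\frac12)$, $(\frac47,\frac27,\frac17)$ and $(\frac35,\frac15,\frac15)$ have none, while $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac14,\frac14)$ have one.

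Our negative results are the following.

- If $\nu$ has a polygon, then $R_{SE}$ is not $k$-safety for any $k$. Moreover, $M_1$ can leak no more than $M_2$ under every prior supported on $k$ secrets, yet leak arbitrarily many more bits under the uniform prior.
- If $\nu$ has a polygon, then refuting $R_{SE}$ for $N$-bit secrets can require $2^{\Omega(N)}$ traces.
- If $m\ge2$, then $R_{ME}$ is not $k$-safety for any $k$.

The positive results use a relation $D$, which says that every two secrets are distinguished by $M_2$ with at least the probability with which $M_1$ distinguishes them. For every $\nu$, the relation $D$ equals $R_{GE}$ and is $2m$-safety.

- If $\nu$ has no polygon, then $R_{SE}=D$. In particular, $R_{SE}$ is $2m$-safety, and it is coNP-complete for loop-free boolean programs.
- If $\nu$ has no polygon, then $D$ also implies the Shannon-entropy comparison for any number of runs with independent low inputs.

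So there is no intermediate case. Either two secrets always suffice to refute the Shannon-entropy comparison, or no bounded number does.

Section II gives the definitions. Section III presents the negative results and Section IV the positive ones. Section V discusses related work, and Section VI concludes. Appendix A contains supporting lemmas, and Appendix B contains the proofs omitted from the main text.

## II. Preliminaries

Fix $\mathbb L=\{1,\dots,m\}$ and a distribution $\nu$ with $\nu_1\ge\dots\ge\nu_m>0$. A program is a total function $M(h,\ell)$ on $\mathbb H\times\mathbb L$, where $\mathbb H$ is any finite nonempty set of secrets. Programs being compared have the same $\mathbb H$.

A *prior* $\pi$ is a distribution on $\mathbb H$, and $U$ is the uniform prior. The inputs $H\sim\pi$ and $L\sim\nu$ are independent. The attacker sees $L$ and $O=M(H,L)$. We write $\mathcal H$ for the Shannon entropy and $\mathcal I$ for mutual information, with logarithms in base 2.

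The three definitions of [15], specialized to the distribution $\pi\times\nu$, are as follows.

**Definition II.1 (Quantitative Information Flow).**

$$
\begin{aligned}
SE[\pi](M)&=\mathcal I(O;H\mid L)=\textstyle\sum_\ell\nu_\ell\,\mathcal H(M(H,\ell)),\\
ME[\pi](M)&=\log\big(V_M(\pi)/\max_h\pi(h)\big),\\
GE[\pi](M)&=\mathcal G(H)-\mathcal G(H\mid O,L).
\end{aligned}
$$

Here $V_M(\pi)=\sum_\ell\nu_\ell\sum_o\max_{h:M(h,\ell)=o}\pi(h)$, with an empty maximum equal to 0. The guessing entropy $\mathcal G$ is the expected number of guesses when values are tried in decreasing order of (conditional) probability.

**Definition II.2 (Comparison Problems).** Let $\mathcal Y$ be $SE$, $ME$ or $GE$. Then $R_{\mathcal Y}$ is the set of pairs $(M_1,M_2)$ such that $\mathcal Y[\pi](M_1)\le\mathcal Y[\pi](M_2)$ for all priors $\pi$. A pair is *$k$-locally ordered* for $\mathcal Y$ if this inequality holds for all priors supported on at most $k$ secrets.

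We use the notion of $k$-safety [6], [14] in the form given in [15]. A *trace* of $M$ is a pair $((h,\ell),M(h,\ell))$.

**Definition II.3 ($k$-Safety).** A relation $C$ is *$k$-safety* if, for each $(M_1,M_2)\notin C$, there are sets $T_1$ and $T_2$ of at most $k$ traces of $M_1$ and of $M_2$, respectively, such that $(M_1',M_2')\notin C$ whenever each $M_i'$ has the traces $T_i$.

**Definition II.4 (The Relation $D$).** Let

$$d_M(h,h')=\nu\{\ell\mid M(h,\ell)\ne M(h',\ell)\}.$$

Then $D(M_1,M_2)$ holds iff $d_{M_1}(h,h')\le d_{M_2}(h,h')$ for all $h,h'$.

The four relations $R$, $R_{ME}$, $R_{SE}$ and $R_{GE}$ always form a chain.

**Theorem II.5.** *For every $\nu$, we have $R\subseteq R_{ME}\subseteq R_{SE}\subseteq R_{GE}=D$.*

For $m=1$ we have $D=R$, so all of them coincide, as shown in [15].

**Definition II.6 (Polygon).** A *polygon* of $\nu$ is a set $K\subseteq\mathbb L$ with $|K|\ge3$ and $2\max_{\ell\in K}\nu_\ell\le\nu(K)$. If there is none, then $\nu$ is *polygon-free*.

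Equivalently, $\nu$ is polygon-free iff $\nu_i>\nu_{i+1}+\dots+\nu_m$ for all $i\le m-2$.

## III. Hardness of the Comparison Problems

We show that priors of bounded support can miss an arbitrarily large excess of information flow.

**Theorem III.1.** *Suppose $\nu$ has a polygon. For all $k$ and $q$, some pair $(M_1,M_2)$ is $k$-locally ordered for $SE$ and satisfies $SE[U](M_1)>SE[U](M_2)+q$.*

**Theorem III.2.** *Suppose $m\ge2$. For all $k$ and $q$, some pair $(M_1,M_2)\in R_{SE}$ is $k$-locally ordered for $ME$ and satisfies $ME[U](M_1)>ME[U](M_2)+q$.*

By Lemma A.2, a $k$-safety relation that contains $R_{SE}$ must contain every pair that is $2k$-locally ordered for $SE$, and likewise for $ME$. This gives the following.

**Corollary III.3.** *Let $\mathcal Y=SE$ and suppose $\nu$ has a polygon, or let $\mathcal Y=ME$ and suppose $m\ge2$. Then $R_{\mathcal Y}$ is not $k$-safety for any $k$. Indeed, $\mathcal Y[U](M_1)-\mathcal Y[U](M_2)$ is unbounded above on every $k$-safety relation containing $R_{\mathcal Y}$.*

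### A. Bounding the Domains

The programs in the proof of Theorem III.1 have doubly exponentially many secrets in $k$. This leaves open whether a few traces suffice on domains of realistic size. They do not.

**Theorem III.4.** *Suppose $\nu$ has a polygon. There is a constant $C$, depending only on $\nu$, such that for every $k\ge2$, some pair with $|\mathbb H|\le k^C$ is $k$-locally ordered for $SE$ but is not in $R_{SE}$.*

Duplicating secrets preserves both properties. Hence, by Lemma A.2, refutations for $N$-bit secrets can require $2^{\Omega(N)}$ traces.

### B. Proof of Theorem III.1

The proofs of Theorems III.2 and III.4 are in Appendix B. Here we first turn the comparison into an entropy inequality on edge-colored graphs. We then construct a graph on which the inequality holds locally but fails globally.

Take a polygon $K$ and put each of its elements in a group of its own. While there are at least four groups, merge the two lightest. The merged group is no heavier than the remaining ones together, so no group ever exceeds $\nu(K)/2$. We end with three groups whose probabilities satisfy

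$$a\ge b\ge c>0,\qquad a\le b+c .$$

Let $G$ be a bipartite graph with a proper edge coloring, that is, edges that share a vertex have different colors. The secrets are the edges of $G$. For the secret edge $H$, let $X$ be its color, $Y$ its left end and $Z$ its right end. Both programs output 0 on low inputs outside $K$. On the three groups they output the following.

| | group $a$ | group $b$ | group $c$ |
|---|---|---|---|
| $M_2$ | $X$ | $Y$ | $Z$ |
| $M_1$, if $a<b+c$ | $0$ | $H$ | $H$ |
| $M_1$, if $a=b+c$ | $H$ | $0$ | $X$ |

Put $\bar a=a$ if $a<b+c$, and $\bar a=b$ if $a=b+c$. In both cases,

$$c\le b\le\bar a<b+c. \tag{1}$$

Because the coloring is proper, $\mathcal H(H)=\mathcal H(Y)+\mathcal H(X|Y)=\mathcal H(Z)+\mathcal H(X|Z)$. Substituting this, the difference $\Phi(\pi)=SE[\pi](M_1)-SE[\pi](M_2)$ is in both cases

$$\Phi(\pi)=b\,\mathcal H(X|Y)+c\,\mathcal H(X|Z)-\bar a\,\mathcal H(X). \tag{2}$$

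A vertex *sees* the colors of its edges. We call $G$ *$r$-rich* if every left vertex and right vertex at distance at most $r$ see at most one color in common. Without the limit on the distance, this is the richness condition of Kaced, Romashchenko and Vereshchagin [8]. The next lemma is their inequality, applied to each connected component.

**Lemma III.5.** *Let $G$ be $r$-rich. Suppose every connected component of the graph formed by the support of $\pi$ has diameter at most $r$. Then $\mathcal H(X|Y)+\mathcal H(X|Z)\le\mathcal H(X)$.*

*Proof.* First suppose that there is one component. Let $p$ denote the joint law of $(X,Y,Z)$, and put $\tilde p(x,y,z)=p(x,y)p(x,z)/p(x)$. This distribution has the same $(X,Y)$ and $(X,Z)$ marginals as $p$. By Jensen's inequality,

$$
\mathcal H(X|Y)+\mathcal H(X|Z)-\mathcal H(X)
=\mathbb E_{\tilde p}\log\frac{p(y)p(z)}{\tilde p(x,y,z)}
\le\log\sum_{\tilde p(x,y,z)>0}p(y)p(z).
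$$

Each pair $(y,z)$ occurs with at most one $x$, so the sum is at most 1.

In general, let $J$ be the component containing $H$. It is a function of $Y$ and also a function of $Z$. Conditioning on $J$ gives $\mathcal H(X|Y)+\mathcal H(X|Z)\le\mathcal H(X|J)\le\mathcal H(X)$. ∎

A rich graph of degree $d$ needs at least $d^2$ colors [8]. The key step is that an $r$-rich graph can have barely more than $d$.

**Lemma III.6.** *For all $n,r\ge1$, the hypercube of dimension $2^n$ has an $r$-rich proper edge coloring with at most $2^n(n+1)^r$ colors.*

*Proof.* The vertices are the subsets of $\{0,1\}^n$, with the even-sized ones on the left. The edge at $v$ in direction $x\in\{0,1\}^n$ joins $v$ to the symmetric difference $v\triangle\{x\}$.

Let $A_j(x)$ be the set of strings that share their first $j$ bits with $x$, and let $B_j(x)=A_{j-1}(x)\setminus A_j(x)$. The sets $B_1(x),\dots,B_n(x)$ are disjoint and do not contain $x$. Define $s(v,x)\in\{0,1\}^n$ by

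$$s(v,x)_j=|v\cap B_j(x)|\bmod 2 .$$

Greedily choose a coloring $\chi$ of $\{0,1\}^n$ in which distinct strings at Hamming distance at most $r$ get different colors. It needs at most $(n+1)^r$ colors, since this bounds the size of a Hamming ball.

Give the edge at $v$ in direction $x$ the color $(x,\chi(s(v,x)))$. Both ends of the edge yield the same value, because $x\notin B_j(x)$. The coloring is proper, because a color includes its direction.

Now let $y$ be a left vertex and $z$ a right vertex at distance at most $r$. Then $w=y\triangle z$ has odd size at most $r$. Suppose both vertices see a color with direction $x$. The string

$$s(y,x)\oplus s(z,x)=s(w,x)$$

has at most $|w|\le r$ ones. As $\chi(s(y,x))=\chi(s(z,x))$, it must be zero. So $|w\cap B_j(x)|$ is even for every $j$. Since $|w\cap A_0(x)|=|w|$ is odd, it follows that $|w\cap A_j(x)|$ is odd for every $j$.

Suppose $y$ and $z$ see a second common color. Its direction $x'$ differs from $x$, since $y$ has only one edge in each direction. If $j$ is the first position at which they differ, then $A_j(x')=B_j(x)$. This set meets $w$ in both an odd and an even number of strings, a contradiction. ∎

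To prove Theorem III.1, take this graph with $r=k$. If $\pi$ is supported on at most $k$ edges, then Lemma III.5 applies, and (1) and (2) give $\Phi(\pi)\le0$.

Under the uniform prior, $\mathcal H(X|Y)=\mathcal H(X|Z)=n$ and $\mathcal H(X)\le n+r\log(n+1)$. Therefore

$$\Phi(U)\ge(b+c-\bar a)\,n-\bar a\,r\log(n+1). \tag{3}$$

By (1), this exceeds $q$ for large $n$. ∎

## IV. Polygon-Free Distributions

We now show that polygons are the only obstacle. We prove a statement about repeated runs, in which the secret stays the same and each run has a fresh low input. For $t\ge1$, let

$$SE_t[\pi](M)=\mathcal I(O_1,\dots,O_t;H\mid L_1,\dots,L_t),$$

where the $L_i\sim\nu$ are independent of each other and of $H$, and $O_i=M(H,L_i)$. Thus $SE_1=SE$.

**Theorem IV.1.** *Suppose $\nu$ is polygon-free. If $D(M_1,M_2)$, then $SE_t[\pi](M_1)\le SE_t[\pi](M_2)$ for all $\pi$ and all $t\ge1$. In particular, $R_{SE}=D$.*

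**Theorem IV.2.** *For every fixed $\nu$, the relation $D$ is $2m$-safety, and it is coNP-complete for loop-free boolean programs.*

Together with Theorem II.5, Theorem III.2 and Corollary III.3, these results give the full classification.

**Theorem IV.3.** *For every $\nu$, the following hold.*

1. *$R_{GE}$ is $2m$-safety.*
2. *$R_{SE}$ is $k$-safety for some $k$ iff $R_{SE}=R_{GE}$ iff $\nu$ is polygon-free.*
3. *$R_{ME}$ is $k$-safety for some $k$ iff $R_{ME}=R_{SE}$ iff $m=1$.*

### A. Proof of Theorem IV.1

Write $P_\ell(h)=M_1(h,\ell)$ and $Q_\ell(h)=M_2(h,\ell)$. We also regard these functions as random variables, by evaluating them at $H$. A *class* of a function is a nonempty preimage of one of its values.

We first treat two equally likely low inputs.

**Lemma IV.4.** *Suppose that every two secrets differ in at most as many of $P_1,P_2$ as of $Q_1,Q_2$. Then, for every prior,*

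$$\mathcal H(P_1)+\mathcal H(P_2)\le\mathcal H(Q_1)+\mathcal H(Q_2).$$

*Proof.* Discard the secrets of probability zero. Secrets that agree on both $Q_1$ and $Q_2$ agree on both $P_1$ and $P_2$, so we may merge them. Hence assume that $(Q_1,Q_2)$ is injective.

For nonempty $B\subseteq\mathbb H$, put $\eta(B)=\pi(B)\,\mathcal H(H\mid H\in B)$. For any function $f$,

$$\mathcal H(f)=\mathcal H(H)-\sum_{B\text{ a class of }f}\eta(B).$$

So we must show that the sum of $\eta$ over the classes of $Q_1$ and $Q_2$ is at most its sum over the classes of $P_1$ and $P_2$. Classes of different functions are counted separately.

Let $B$ be a class of $Q_1$ or of $Q_2$. Any two of its elements agree on $P_1$ or on $P_2$. Suppose some $h,h'\in B$ differ on $P_1$. Then they agree on $P_2$. Every other element of $B$ differs from one of them on $P_1$, and so shares their value of $P_2$. In either case, $B$ is contained in a class of $P_1$ or of $P_2$. Assign $B$ to one such class.

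Fix a class $C$ of $P_1$ or of $P_2$. For $i=1,2$, let $f_i$ be a function on $C$ whose classes are the classes of $Q_i$ assigned to $C$, together with singletons for the remaining elements. The pair $(f_1,f_2)$ is injective on $C$. So, conditioned on $H\in C$, subadditivity gives

$$\mathcal H(H|f_1)+\mathcal H(H|f_2)=2\mathcal H(H)-\mathcal H(f_1)-\mathcal H(f_2)\le\mathcal H(H).$$

Multiply by $\pi(C)$. Since $\eta$ vanishes on singletons, the classes assigned to $C$ have total $\eta$ at most $\eta(C)$. Summing over $C$ proves the lemma. ∎

We now prove Theorem IV.1 by induction on $m$, simultaneously for all programs, priors and $t$.

If $m=1$, then $P_1$ is a function of $Q_1$, and the claim is immediate. If $\nu=(\frac12,\frac12)$, then

$$SE_t[\pi](M_1)=2^{-t}\big(\mathcal H(P_1)+\mathcal H(P_2)\big)+(1-2^{1-t})\,\mathcal H(P_1,P_2),$$

and similarly for $M_2$. The claim follows from Lemma IV.4 and the fact that $(P_1,P_2)$ is a function of $(Q_1,Q_2)$.

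In every other case, $m\ge2$ and $\nu_1>\frac12$. Let $\nu'$ be $\nu$ conditioned on $L\ne1$, which is again polygon-free. We make two observations.

**(i)** $P_1$ is a function of $Q_1$. Indeed, if $Q_1(h)=Q_1(h')$, then $d_{M_1}(h,h')\le d_{M_2}(h,h')\le1-\nu_1<\nu_1$, and so $P_1(h)=P_1(h')$.

**(ii)** Suppose $h$ and $h'$ agree on $Q_1$, or differ on $P_1$. By (i), the low input 1 contributes equally to $d_{M_1}(h,h')$ and $d_{M_2}(h,h')$. Hence this pair of secrets satisfies the inequality defining $D$ for $\nu'$.

Let $\Delta=\mathcal H(Q_1)-\mathcal H(P_1)=\mathcal H(Q_1|P_1)\ge0$. We bound $SE_t[\pi](M_1)-SE_t[\pi](M_2)$ by conditioning on the number $j$ of runs whose low input is not 1. Those runs have independent low inputs $\vec\ell=(\ell_1,\dots,\ell_j)$ drawn from $\nu'$. Write $P_{\vec\ell}=(P_{\ell_1},\dots,P_{\ell_j})$, define $Q_{\vec\ell}$ likewise, and let $\mathbb E$ denote the average over $\vec\ell$.

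- **Case $j=0$.** The difference is $\mathcal H(P_1)-\mathcal H(Q_1)=-\Delta$.

- **Case $0<j<t$.** By (ii), the induction hypothesis applies within each class of $Q_1$. Using (i) as well,

$$
\mathbb E\,\mathcal H(P_1,P_{\vec\ell})
\le\mathcal H(Q_1)+\mathbb E\,\mathcal H(P_{\vec\ell}\,|\,Q_1)
\le\mathcal H(Q_1)+\mathbb E\,\mathcal H(Q_{\vec\ell}\,|\,Q_1)
=\mathbb E\,\mathcal H(Q_1,Q_{\vec\ell}).
$$

  So the difference is at most 0.

- **Case $j=t$.** We generate $H$ using the functional representation of $Q_1$ given $P_1$ (see [7]). For each value $p$ of $P_1$ with positive probability, independently draw $W(p)$ from the law of $Q_1$ given $P_1=p$. Then draw $P_1$ independently of $W$, set $Q_1=W(P_1)$, and draw $H$ from $\pi$ conditioned on $Q_1$. By (i), $H$ has law $\pi$ and is consistent with the drawn value of $P_1$. Moreover,

$$\mathcal I(H;W)=\mathcal I(Q_1;W)=\mathcal I(P_1;W)+\mathcal I(Q_1;W\,|\,P_1)=\Delta .$$

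  Given $W$, any two possible secrets either differ on $P_1$ or agree on $Q_1$. By (ii), the induction hypothesis applies to the conditional law of $H$. Therefore

$$
\mathbb E\,\mathcal H(P_{\vec\ell})
\le\Delta+\mathbb E\,\mathcal H(P_{\vec\ell}\,|\,W)
\le\Delta+\mathbb E\,\mathcal H(Q_{\vec\ell}\,|\,W)
\le\Delta+\mathbb E\,\mathcal H(Q_{\vec\ell}).
$$

  So the difference is at most $\Delta$.

The first case has probability $\nu_1^t$ and the last has probability $(1-\nu_1)^t$. Hence

$$SE_t[\pi](M_1)-SE_t[\pi](M_2)\le\big((1-\nu_1)^t-\nu_1^t\big)\Delta\le0 .$$

This completes the induction. Taking $t=1$ gives $D\subseteq R_{SE}$, and Theorem II.5 gives the converse. ∎

### B. Checking the Comparison via Self Composition

The relation $D(M_1,M_2)$ holds iff the following program never fails its assertion.

```
M'(H, H') ≡
  d1 := 0;  d2 := 0;
  for l := 1 to m do
    if M1(H,l) ≠ M1(H',l) then d1 := d1 + ν[l];
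    if M2(H,l) ≠ M2(H',l) then d2 := d2 + ν[l];
  assert(d1 ≤ d2)
```

The loop can be unrolled, and the arithmetic can be replaced by a fixed boolean table.

For polygon-free $\nu$, this check is sound and complete for the Shannon-entropy comparison. If it fails on $(h,h')$, then the uniform prior on these two secrets is a counterexample. If it succeeds, then the comparison holds for all priors and all numbers of runs. It then also holds for the channel capacities $\max_\pi SE[\pi](M_i)$.

### C. Example

Let $H=(H_1,H_2)$ consist of two $n$-bit strings, and put $H_3=H_1\oplus H_2$. Take $\nu=(1-2s,s,s)$ with $0<s\le\frac13$, and the programs $M_1$ and $M_2$ of Section I, now with $L\in\{1,2,3\}$.

For distinct secrets, $d_{M_1}=2s$. Such secrets agree on at most one of $H_1,H_2,H_3$, so $d_{M_2}\ge2s$. Hence $D(M_1,M_2)$ holds for every $s$ in this range, although $R(M_1,M_2)$ does not.

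If $s<\frac14$, then $\nu$ is polygon-free, and Theorem IV.1 shows that $M_1$ never leaks more Shannon information than $M_2$. On the other hand,

$$SE[U](M_1)=4sn,\qquad SE[U](M_2)=n,$$

so this conclusion is false for every $s>\frac14$.

## V. Related Work

The starting point is the equivalence of the three universally quantified comparison problems, proved by Yasuoka and Terauchi [15]. Malacaria [10] relates such equivalences to the lattice of partitions. Later papers study the $k$-safety of bounding the flow by a number [16], [17], and the complexity of such numerical problems [4], [16]. These results do not cover comparison over all priors with the low input distribution held fixed.

With $\nu$ fixed, a program is a probabilistic channel from $H$ to $(L,O)$, and $R_{SE}$ is the *more capable* order of Körner and Marton [9] on such channels. Alvim et al. [1] and McIver et al. [12] study leakage orders on general channels, where quantifying over all gain functions as well as all priors characterizes refinement. It is known that the order given by a single leakage measure can be weaker than refinement. Theorem IV.3 determines exactly which public randomness keeps each of the three single-measure orders verifiable by self composition. To our knowledge, the polygon criterion, Theorem IV.1 and the coloring of Lemma III.6 are new.

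Lemma III.5, with its proof, is due to Kaced, Romashchenko and Vereshchagin [8] up to the conditioning on components. Their richness condition is a sufficient condition for $\mathcal H(X|Y)+\mathcal H(X|Z)\le\mathcal H(X)$ that forbids finitely many configurations in the support. Our construction shows that no condition of this form is both necessary and sufficient.

Several other tools are borrowed. The vector $s(v,x)$ is an authentication path in the sense of Merkle [13], with parity in place of hashing. The functional representation is standard [7]. The graphs without short cycles follow Margulis [11]. Cutting sparse graphs at random along long paths is an idea from Charikar, Makarychev and Makarychev [5]. Lemma A.4 is an instance of the duality between entropy inequalities and Brascamp–Lieb inequalities [3]. We claim no novelty for the elementary identities in Lemma A.1.

## VI. Conclusion

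We have determined when the information flow of two deterministic programs can be compared over all priors by self composition, given an independent low input with a known finite distribution. For the guessing entropy this is always possible. For the min entropy it is possible only when the low input is constant. For the Shannon entropy it is possible exactly when the distribution is polygon-free.

For a uniform low input, the Shannon-entropy comparison is thus $k$-safety for two values and not for three. Our negative results concern the number of traces. We have not determined the computational complexity of $R_{SE}$ for a fixed distribution with a polygon.

## Appendix A. Supporting Definitions and Lemmas

For $S\subseteq\mathbb H$, let $N_M(S)=\sum_\ell\nu_\ell\,|\{M(h,\ell)\mid h\in S\}|$ be the expected number of outputs on $S$.

**Lemma A.1.** *For every program $M$ and prior $\pi$, the following hold.*

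1. *$GE[\pi](M)=\sum_{\{h,h'\}}\min(\pi(h),\pi(h'))\,d_M(h,h')$, where the sum is over unordered pairs of distinct secrets.*
2. *$V_M(\pi)=\int_0^1N_M(\{h\mid\pi(h)>s\})\,ds$. If $\pi$ is uniform on $S$, then $ME[\pi](M)=\log N_M(S)$.*
3. *Let the random set $S_s$ contain each $h$ independently with probability $1-e^{-s\pi(h)}$. Then*

$$SE[\pi](M)\ln2=\int_0^\infty\big(\mathbb E\,N_M(S_s)-(1-e^{-s})\big)\frac{ds}{s^2}.$$

*Proof.* For part 1, if $p_1\ge p_2\ge\cdots$, then $\sum_i i\,p_i=\sum_ip_i+\sum_{i<j}\min(p_i,p_j)$. Apply this to $\mathbb H$ and to each class of each function $M(\cdot,\ell)$, and subtract.

For part 2, the maximum of $\pi$ over a class is the length of the set of $s\ge0$ for which the class meets $\{h\mid\pi(h)>s\}$.

For part 3, a class of probability $p$ meets $S_s$ with probability $1-e^{-sp}$. Integration by parts and Frullani's integral give, for $p>0$,

$$\int_0^\infty\big(1-e^{-sp}-p(1-e^{-s})\big)\frac{ds}{s^2}=p\int_0^\infty\frac{e^{-sp}-e^{-s}}{s}\,ds=p\ln\frac1p .$$

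Sum over the classes and average over $\ell$. ∎

By part 2, $(M_1,M_2)\in R_{ME}$ iff $N_{M_1}(S)\le N_{M_2}(S)$ for all $S$. Likewise, the pair is $k$-locally ordered for $ME$ iff this holds whenever $|S|\le k$.

**Lemma A.2.** *Let $\mathcal Y$ be $SE$ or $ME$, and let $(M_1,M_2)$ be $2k$-locally ordered for $\mathcal Y$. Then any $k$ traces of $M_1$ and any $k$ traces of $M_2$ are also traces of the respective programs of a pair in $R_{\mathcal Y}$ with the same domain.*

*Proof.* Choose a nonempty set $S$ of at most $2k$ secrets containing all those in the traces. Choose $\rho:\mathbb H\to S$ that fixes $S$ pointwise, and put $M_i'(h,\ell)=M_i(\rho(h),\ell)$. These programs have the given traces.

We have $SE[\pi](M_i')=SE[\pi'](M_i)$, where $\pi'$ is the law of $\rho(H)$, which is supported on $S$. We also have $N_{M_i'}(A)=N_{M_i}(\rho(A))$ for all $A\subseteq\mathbb H$. In either case $(M_1',M_2')\in R_{\mathcal Y}$. ∎

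A *lift* of a graph replaces each vertex by a fixed number of copies, and each edge by a perfect matching between the copies of its ends. Edges keep their colors. A lift preserves degrees, properness and $r$-richness, since each copy sees the same colors as its original and distances do not decrease. It also preserves $\mathcal H(X)$, $\mathcal H(X|Y)$ and $\mathcal H(X|Z)$ under the uniform prior.

**Lemma A.3.** *A fixed finite bipartite graph has, for each $g\ge1$, a lift with $2^{O(g)}$ edges and no cycle of length at most $g$.*

*Proof.* The group $SL_2(\mathbb Z)$ has free subgroups of every finite rank. Assign a distinct free generator $\Lambda_e$ to each edge $e$. Let the integer $\lambda\ge2$ bound the absolute row sums of all the matrices $\Lambda_e^{\pm1}$, and put $n=\lambda^g+2$.

Index the copies by $SL_2(\mathbb Z/n\mathbb Z)$, which has at most $n^4$ elements. For each edge $e=(y,z)$, join $(y,\sigma)$ to $(z,\sigma\Lambda_e)$.

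A cycle of length at most $g$ spells a nonempty reduced word that equals the identity modulo $n$. The entries of this matrix have absolute value at most $\lambda^g$, so it equals the identity over $\mathbb Z$. This contradicts freeness. ∎

**Lemma A.4.** *Let $S$ be a nonempty set of edges of a properly colored bipartite graph, and let $S_x$ consist of its edges of color $x$. Then $\mathcal H(X|Y)+\mathcal H(X|Z)\le\mathcal H(X)$ for all priors on $S$ iff, for all nonnegative vectors $u,v$,*

$$\Theta_S(u,v)=\|u\|^2\|v\|^2-\sum_x\Big(\sum_{(y,z)\in S_x}u_yv_z\Big)^2\ge0 .$$

*Proof.* Let $\Psi=\mathcal H(X|Y)+\mathcal H(X|Z)-\mathcal H(X)$. By properness,

$$\Psi=2\mathcal H(H)-\mathcal H(X)-\mathcal H(Y)-\mathcal H(Z).$$

Gibbs' inequality gives $-\mathcal H(Y)=\max_u\mathbb E\log u_Y^2$ over nonnegative unit vectors $u$. The same holds for $Z$ and $X$, with vectors $v$ and $w$. It also gives $\max_\pi(\mathcal H(H)+\mathbb E\log f(H))=\log\sum_hf(h)$ for nonnegative $f$. Hence

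$$\max_\pi\Psi=2\log\max_{u,v,w}\sum_xw_x\sum_{(y,z)\in S_x}u_yv_z .$$

Maximizing over $w$ by the Cauchy–Schwarz inequality proves the claim. ∎

## Appendix B. Omitted Proofs

**Proof of Theorem II.5.** If $R(M_1,M_2)$, then $M_1(\cdot,\ell)$ is a function of $M_2(\cdot,\ell)$ for each $\ell$. So $N_{M_1}\le N_{M_2}$, which is equivalent to $R_{ME}$. By Lemma A.1(3), $N_{M_1}\le N_{M_2}$ implies $R_{SE}$.

Under the uniform prior on two secrets $h,h'$, we have $SE[\pi](M)=d_M(h,h')$ and $GE[\pi](M)=d_M(h,h')/2$. So $R_{SE}$ and $R_{GE}$ are both contained in $D$. Finally, $D\subseteq R_{GE}$ by Lemma A.1(1). ∎

**Proof of Theorem III.2.** Choose $d$ with $\log(\nu_2d)>q$. By Lemma A.3, take a lift of $K_{d,d}$ with no cycle of length at most $k$. Say it has $n$ vertices on each side. The secrets are its $dn$ edges, with ends $Y$ and $Z$.

On the low inputs 1 and 2, let $M_1$ output $0$ and $H$, respectively, and let $M_2$ output $Y$ and $Z$. On all other low inputs, both output 0. The pair is in $R_{SE}$, since $\nu_2\mathcal H(H)\le\nu_1\mathcal H(Y)+\nu_2\mathcal H(Z)$.

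A nonempty set $S$ of at most $k$ edges is a forest. If it has $i$ left and $j$ right vertices, then $|S|\le i+j-1$. Hence

$$N_{M_1}(S)-N_{M_2}(S)=\nu_1(1-i)+\nu_2(|S|-j)\le(\nu_1-\nu_2)(1-i)\le0 .$$

So the pair is $k$-locally ordered for $ME$. But $N_{M_1}(\mathbb H)\ge\nu_2dn$ and $N_{M_2}(\mathbb H)\le n$. By Lemma A.1(2), the excess under $U$ is at least $\log(\nu_2d)>q$. ∎

**Proof of Theorem III.4.** We use the programs of Section III-B. It suffices to give a properly colored graph with $k^{O(1)}$ edges on which $\Phi$ is positive for some prior, but not for any prior supported on at most $k$ edges. By (1), there are two cases.

*Case 1: $\bar a>c$.* Fix an integer $p$ with $\bar a(1-2/p)\ge c$. By Lemma III.6 and (3), fix a $4p$-rich graph with $\Phi(U)>0$. These choices depend only on $\nu$.

Put $\tau=\lfloor\log k\rfloor+1$. By Lemma A.3, take a lift $G$ with $k^{O(1)}$ edges and no cycle of length at most $4p\tau$. It is still $4p$-rich, and still has $\Phi(U)>0$.

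Call a path on $2p$ vertices, all of degree two, a *thread*. We claim that every nonempty subgraph of $G$ with at most $k$ edges has a thread or a vertex of degree at most one. Suppose not, and consider the non-backtracking walks of length $2p\tau$ from one vertex. They are paths with distinct ends, because there are no short cycles. Each passes a branching vertex at least once in every block of $2p$ steps. So there are at least $2^\tau>k$ vertices. As all degrees are at least two, there are more than $k$ edges, a contradiction.

Now let $\pi$ be supported on at most $k$ edges, and consider the graph they form. To *split* a right vertex is to replace it by one new leaf for each of its edges. We split vertices at random in two stages.

1. Dismantle a copy of the graph by repeatedly deleting a vertex of degree at most one, or the vertices of a thread. From each deleted thread, choose one of its $p$ right vertices uniformly, and split it in the original graph. For any cycle, the first deletion that touches it removes a thread lying entirely on it. So the result is a forest.
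2. Root each tree at a left vertex, and choose $j$ uniformly from $\{0,\dots,p-1\}$. Split the vertices whose depth is $2j+1$ modulo $2p$. Every component now has diameter at most $4p$.

Each original right vertex is split with probability at most $2/p$. The resulting graph is $4p$-rich, since a new leaf sees only one color. Lemma III.5 applies to it, and gives

$$\mathcal H(X|Y)+\sum_{z\text{ not split}}\Pr[Z=z]\,\mathcal H(X|Z=z)\le\mathcal H(X).$$

Averaging over the random choices yields $\mathcal H(X|Y)+(1-2/p)\mathcal H(X|Z)\le\mathcal H(X)$. Since $b\le\bar a$ and $c\le\bar a(1-2/p)$, equation (2) gives $\Phi(\pi)\le0$.

*Case 2: $\bar a=b=c$.* Here $\Phi$ is a positive multiple of $\mathcal H(X|Y)+\mathcal H(X|Z)-\mathcal H(X)$, so Lemma A.4 applies.

Put $n=k+2$. Start from the complete bipartite graph with vertices $0,\dots,n$ on each side. For $1\le i<n$, delete the three edges

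$$(i-1,i),\qquad(i,0),\qquad(i+1,i+1).$$

Let $E$ be the set of remaining edges, so that $|E|\le(k+3)^2$. It contains the disjoint pairs

$$E_0=\{(0,0),(1,1)\},\qquad E_i=\{(i-1,i+1),(i+1,i)\}\quad(1\le i<n).$$

Give each pair a color of its own, and give every other edge a color of its own. This coloring is proper.

For nonnegative $u$ and $v$, put

$$\alpha_i=u_{i-1}v_i,\qquad\beta_i=u_iv_0,\qquad\gamma_i=u_{i+1}v_{i+1},\qquad\delta_i=\alpha_i-\beta_i-\gamma_i,$$

where $1\le i\le n$ for $\alpha_i,\beta_i$, and $1\le i<n$ for $\gamma_i,\delta_i$. Note that $\beta_i\gamma_i=\alpha_{i+1}\beta_{i+1}$.

In $\Theta_E$, each deleted edge contributes a square and each pair contributes a cross term. Telescoping gives

$$
\Theta_E=\sum_{i=1}^{n-1}\big(\alpha_i^2+\beta_i^2+\gamma_i^2-2\alpha_i\gamma_i\big)-2\alpha_1\beta_1
=\sum_{i=1}^{n-1}\delta_i^2-2\alpha_n\beta_n .
$$

Take all $u_i=1$, take $v_0=1$, and take $v_i=n+1-i$ for $i\ge1$. Then every $\delta_i$ vanishes, and $\Theta_E=-2$. So some prior has $\Phi>0$.

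A set $S\subseteq E$ of at most $k$ edges fails to contain some pair $E_j$ with $1\le j<n$. Hence $\Theta_S\ge\Theta_E+2\alpha_j\gamma_j$. We have

$$
\begin{aligned}
\delta_j^2+2\alpha_j\gamma_j&=(\alpha_j-\beta_j)^2+\gamma_j^2+2\alpha_{j+1}\beta_{j+1},\\
\delta_i^2+2\alpha_i\beta_i&=(\alpha_i-\gamma_i)^2+\beta_i^2+2\alpha_{i+1}\beta_{i+1}.
\end{aligned}
$$

Apply the first identity, and then the second for $i=j+1,\dots,n-1$. This gives $2\alpha_j\gamma_j+\sum_{i\ge j}\delta_i^2\ge2\alpha_n\beta_n$. Thus $\Theta_S\ge0$, and $\Phi\le0$ for every prior on $S$. ∎

**Proof of Theorem IV.2.** A violation of $D$ at $(h,h')$ is determined by the $2m$ traces of each program on these two secrets. So $D$ is $2m$-safety.

For loop-free boolean programs [15], the low input is encoded in a fixed number of variables. A violation can be verified by guessing $h$ and $h'$, evaluating each program $2m$ times, and consulting a fixed table that compares the probabilities of subsets of $\mathbb L$. So $D$ is in coNP.

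For hardness we reuse the reduction that [15] gives for non-interference. Let $\phi$ be a formula over high variables, and let $H'$ be a fresh high variable. Take $M_1\equiv O:=\phi\wedge H'$ and $M_2\equiv O:=\mathsf{false}$. Then $D(M_1,M_2)$ holds iff $\phi$ is unsatisfiable. ∎
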